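# Sharp thresholds for shape corrections that control both reconstruction and prediction error in deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimate in an inverse regression model has two errors: its distance from the signal, and the same distance after both have been blurred. We ask whether an arbitrary estimate can be made increasing or convex on a compact interval so that each of these $L_2$ errors grows by at most a constant factor, for every signal of that shape. For an ordinary smooth convolution of order $\beta>0$, the increasing rearrangement never has this property, and isotonic regression has it if and only if $\beta<1/2$. Some increasing correction has it if and only if $\beta<3/2$, and some convex correction if and only if $\beta<1/2$. If the derivative of order $k\ge1$ is required to be nonnegative, the threshold is $3/2$ for odd $k$ and $1/2$ for even $k$. We construct a correction which uses nothing about the operator except an upper bound for $\beta$ below the threshold. More generally, we determine which operators admit such a correction among all those whose transfer function has a positive and almost decreasing modulus.

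*Key words:* Convexity, deconvolution, increasing rearrangements, isotonic regression, Marshall's lemma, prediction error, simultaneous approximation

## 1 Introduction

Suppose that a signal $\theta\in L_2(\mathbb R)$ is observed through

$$Y_i=(K\theta)(z_i)+\varepsilon_i,\qquad i=-n,\dots,n,\tag{1}$$

with fixed design points $z_i$ and independent centered errors. Here $K\theta=\Psi*\theta$ for a real integrable point-spread function $\Psi$. Birke and Bissantz (2007) study this model when $\theta$ is known to be increasing or convex on $[0,1]$. They compute an unconstrained estimate $\hat\theta$ and correct its shape by a rearrangement. The first step is arbitrary, and in the increasing case the second comes with a guarantee: it cannot enlarge the *reconstruction error* $\|\hat\theta-\theta\|$, where $\|\cdot\|$ is the norm of $L_2(\mathbb R)$.

An inverse problem also has a *prediction error* $\|K(\hat\theta-\theta)\|$, which measures how well the estimate reproduces the mean of the data. It is usually much smaller than the reconstruction error, because $K$ damps the high frequencies at which $\hat\theta$ is inaccurate. A nonlinear correction may move this inaccuracy to low frequencies. Can the shape be corrected in a way that is safe for both errors?

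Several related guarantees are known. Projection onto a convex set reduces the error in the Hilbert norm used for projecting (Mammen et al., 2001). Rearrangement reduces all $L_p$ errors at once (Chernozhukov, Fernández-Val and Galichon, 2009), and Chen et al. (2021) give distance-reducing operators for further shapes. Closest to our question is Marshall's (1970) lemma, by which isotonic regression also reduces the uniform error of the integrated estimate. Dümbgen, Rufibach and Wellner (2007) prove a convex version with a factor 2. For deconvolution, the asymptotic behavior of isotonized estimators is studied by van Es, Jongbloed and van Zuijlen (1998), Anevski (2026) and Benjrada, Durot and Lando (2026). We know of no earlier result, positive or negative, on controlling the reconstruction and prediction errors of an arbitrary estimate together.

Write $\Phi_f$ for the Fourier transform of $f$ and put $\kappa=|\Phi_\Psi|$. We assume throughout that $\kappa$ is positive and almost decreasing, that is, for some $B\geq1$,

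$$0<\kappa(\omega')\le B\kappa(\omega),\qquad 0\le\omega\le\omega'.\tag{2}$$

The answer depends on the exponents $\beta\ge0$ for which, possibly with a larger $B$,

$$\kappa(\omega)\le B\Big(\frac{1+\omega'}{1+\omega}\Big)^{\beta}\kappa(\omega'),\qquad 0\le\omega\le\omega'.\tag{3}$$

We call $K$ *ordinary smooth of order* $\beta$ if $(1+|\omega|)^\beta\kappa(\omega)$ is bounded away from zero and infinity. Then (2) holds, and $\beta$ is the smallest possible exponent in (3).

We show that both errors can be controlled up to a constant factor exactly when (3) holds for some $\beta<3/2$ in the increasing case, and for some $\beta<1/2$ in the convex case. For constraints of higher order these two thresholds alternate. Neither rearrangement nor isotonic regression reaches $3/2$.

The main tool is a decomposition of a nonnegative function into nonnegative pieces, one for each scale, with control of their Sobolev norms. It gives an analogue, for a cone, of the $K$-closedness of subspaces in interpolation theory (Pisier, 1992; Kislyakov and Kruglyak, 2013). Its local step combines one-sided approximation (see Hu, Kopotun and Yu, 1997) with an extremal polynomial in the spirit of Karlin (1963).

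Section 2 defines the corrections. Increasing estimators are treated in section 3, and convex estimators and higher orders in section 4. Section 5 lists the consequences for some common point-spread functions. The proofs are collected in the appendix.

## 2 Shape corrections

Let $\mathcal P$ be the set of nonnegative functions in $C_c^\infty(0,1)$. For $k\ge1$ put $\langle f,\varphi\rangle_k=(-1)^k\int f\varphi^{(k)}$ and

$$\mathcal C_k=\{\theta\in L_2(\mathbb R):\langle\theta,\varphi\rangle_k\ge0\text{ for all }\varphi\in\mathcal P\}.$$

Thus $\mathcal C_1$ and $\mathcal C_2$ consist of the functions which are increasing (in the weak sense) and convex on $(0,1)$. Nothing is required outside this interval.

A *correction* is any map $T:L_2(\mathbb R)\to\mathcal C_k$. We call it *stable for* $K$ if there is a constant $A$ such that

$$\|Tf-\theta\|\le A\|f-\theta\|\quad\text{and}\quad\|K(Tf-\theta)\|\le A\|K(f-\theta)\|\tag{4}$$

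for all $f\in L_2(\mathbb R)$ and $\theta\in\mathcal C_k$. In that case $T\hat\theta$ inherits both rates of convergence of $\hat\theta$, whatever the design, the error distribution and the rule for choosing the bandwidth.

There are two classical corrections for $k=1$, both of which leave $f$ unchanged outside $[0,1]$. On $[0,1]$, the increasing rearrangement $T_Rf$ is the quantile function of $f$ under the uniform distribution. The isotonic regression $T_If$ is the derivative of the greatest convex minorant of $x\mapsto\int_0^xf$. Both satisfy the first inequality in (4) with $A=1$.

We now define a third correction. Let $r$ be the smallest even integer with $r\ge k$, and put

$$\gamma_k=r-k+\tfrac12=\begin{cases}3/2,&k\text{ odd},\\ 1/2,&k\text{ even}.\end{cases}$$

Fix $\beta\in[0,\gamma_k)$ and set $\alpha=(\beta+\gamma_k)/2$. Let $b\ge2$ and $C_0$ be the constants of Lemma 3 in the appendix, which depend only on $k$ and $\beta$. For an even function $a$, denote by $a(D)f$ the function with Fourier transform $a\Phi_f$.

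First we measure how strongly $f$ violates the constraint at scale $b^{-l}$:

$$d_l(f)=\inf_{\theta\in\mathcal C_k}\|L(b^{-l}D)(f-\theta)\|,\qquad L(\omega)=\frac{|\omega|^k}{1+|\omega|^{r+1}},\qquad l=0,1,\dots$$

These numbers determine tolerances

$$t_m(f)=C_0\sum_{l\ge0}\Gamma(l-m)\,d_l(f),\qquad\Gamma(j)=\min(b^{j/4},b^{-\alpha j}).$$

Let $\Delta_0$ be the projection onto the frequencies $|\omega|<b$, and $\Delta_m$, $m\geq1$, the projection onto $b^m\le|\omega|<b^{m+1}$. The *bandwise correction* $T_{k,\beta}f$ is the function closest to $f$ in the closed convex set

$$\mathcal F(f)=\{g\in\mathcal C_k:\|\Delta_m(g-f)\|\le t_m(f)\text{ for all }m\ge0\}.\tag{5}$$

It does not involve $K$, and it may alter $f$ outside $[0,1]$. The main work is to show that $\mathcal F(f)$ is never empty.

## 3 Increasing Estimators

We begin with the two classical corrections.

**Theorem 1** *Let $K$ be ordinary smooth of order $\beta>0$.*

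*(a) The increasing rearrangement is not stable for $K$. Moreover, there is a $c>0$ such that for all $f\in L_2(\mathbb R)$*

$$\|KT_Rf\|\ge c\,\{T_Rf(3/4)-T_Rf(1/4)\}.$$

*(b) Isotonic regression is stable for $K$ if and only if $\beta<1/2$.*

For $\theta=0$, part (a) bounds the prediction error of the rearranged estimate from below by a multiple of the interquartile range of the original one. However fast an estimate oscillates, sorting turns the oscillation into a trend which survives the blur. Limit theory for rearranged estimators of a flat function without blur is given by Dette, Kroll and Volgushev (2026). Part (b) is a version of Marshall's lemma in fractional Sobolev norms.

The next theorem shows how far one can go with any correction.

**Theorem 2** *Let $k=1$.*

*(a) For $0\le\beta<3/2$ the map $T_{1,\beta}$ is well defined and Borel measurable. It is stable for every $K$ satisfying (2) and (3), with a constant $A$ depending only on $\beta$ and $B$.*

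*(b) If $K$ satisfies (2) and some correction is stable for $K$, then (3) holds for some $\beta<3/2$ and some $B$.*

*In particular, an ordinary smooth operator admits a stable increasing correction if and only if its order is smaller than $3/2$.*

The obstruction in (b) is a steep rise with a small wiggle beside it. Removing the wiggle costs little in $L_2$, but changes the first moment of the function, and this change is visible through the blur. It can be offset locally by reshaping the rise, which is expensive in $L_2$. From order $3/2$ on, no increasing function achieves a compromise within a bounded factor.

**Remark 1** If $K$ is known, three projections suffice. For $f\notin\mathcal C_k$ let $\rho_0$ and $\rho_1$ be the distances from $f$ to $\mathcal C_k$ in the norms $\|\cdot\|$ and $\|K\cdot\|$, and minimize

$$\|g-f\|^2/\rho_0^2+\|K(g-f)\|^2/\rho_1^2$$

over $g\in\mathcal C_k$. If some $T$ satisfies (4), then $\|Tf-f\|\le(A+1)\rho_0$ and $\|K(Tf-f)\|\le(A+1)\rho_1$. Hence both distances are positive and the minimum is at most $2(A+1)^2$. The minimizer therefore satisfies (4) with constant $1+\sqrt2(A+1)$. This rule is stable whenever any correction is, and it does not need $b$ and $C_0$, for which our proof gives no numerical values.

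## 4 Convex Estimators

The convex rearrangement used by Birke and Bissantz (2007) integrates the increasing rearrangement of $f'$. It violates even the first inequality in (4). Indeed, on $[0,1]$ it maps $m^{-1}\sin(2\pi mx)$ to $-2\sin(\pi x)$ plus a constant, for every $m\in\mathbb N$.

Stable convex corrections do exist, but only for mild blur. One might expect the admissible range to shrink further for higher derivatives. Instead it depends only on the parity of $k$.

**Theorem 3** *For every $k\ge2$, Theorem 2 remains true with $\mathcal C_k$, $T_{k,\beta}$ and $\gamma_k$ in place of $\mathcal C_1$, $T_{1,\beta}$ and $3/2$, where $A$ may also depend on $k$. In particular, an ordinary smooth operator admits a stable convex correction if and only if its order is smaller than $1/2$.*

Parity enters because a zero of finite order of a smooth nonnegative function has even order. The two errors are dual to the $H^k$ and $H^{k+\beta}$ norms of the test functions $\varphi\in\mathcal P$. Flattening a zero of the form $x^r$ on an interval of length $\epsilon$ costs about $\epsilon^{r+1/2-s}$ in $H^s$. The threshold is reached when $k+\beta=r+1/2$.

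A correction sees only the estimate. Access to the data does not change the answer.

**Corollary 1** *Let $k\ge1$, let $K$ satisfy (2), and consider model (1) with fixed $n$ and $\mathcal N(0,\sigma^2)$ errors, $\sigma>0$. The following are equivalent.*

*(i) Condition (3) holds for some $\beta<\gamma_k$ and some $B$.*

*(ii) There is a constant $A$ such that for every estimator $\hat\theta$ there is a $\mathcal C_k$-valued estimator $\tilde\theta$ with*

$$E_\theta\|\tilde\theta-\theta\|^2\le A^2E_\theta\|\hat\theta-\theta\|^2,\qquad E_\theta\|K(\tilde\theta-\theta)\|^2\le A^2E_\theta\|K(\hat\theta-\theta)\|^2$$

*for all bounded $\theta\in\mathcal C_k$.*

**Remark 2** The negative statements concern guarantees for all estimates and all signals. A particular estimator may still be correctable above the threshold. For example, projection in the norm $(\|\cdot\|^2+\lambda\|K\cdot\|^2)^{1/2}$ preserves both risks up to a constant at those $\theta$ for which the ratio of the two risks is comparable to $\lambda$. Below the threshold no such knowledge is needed.

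## 5 Some point-spread functions

The gamma density with shape $\beta$ and scale $w$ has $\kappa(\omega)=(1+w^2\omega^2)^{-\beta/2}$. The Laplace density, which Birke and Bissantz use in their simulations, has order 2. The Gaussian density, whose bivariate form they use for the image of a galaxy, satisfies (2) but does not satisfy (3) for any $\beta$. Theorems 1–3 show which corrections are stable.

| $\Psi$ | isotonic regression | some increasing correction | some convex correction |
|---|---|---|---|
| gamma, $0<\beta<1/2$ | yes | yes | yes |
| gamma, $1/2\le\beta<3/2$ (including exponential) | no | yes | no |
| gamma with $\beta\ge3/2$, Laplace, Gaussian | no | no | no |

For $\beta<3/2$, all gamma densities with shape at most $\beta$ and scale $w\le1$ satisfy (2) and (3) with $B=2$. The single correction $T_{1,\beta}$ is thus stable for all of them with the same constant. In particular, it does not require an estimate of the width of the point-spread function.

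## References

- D. Anevski (2026). Deconvolution under monotonicity assumptions for dependent data. arXiv:2612.04569.
- M. E. Benjrada, C. Durot and T. Lando (2026). Inference for concave distribution functions under measurement error. arXiv:2601.04906.
- M. Birke and N. Bissantz (2007). Shape constrained estimators in inverse regression models with convolution-type operator. Preprint, Ruhr-Universität Bochum.
- G. Bourdaud and Y. Meyer (1991). Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* 97, 351–360.
- X. Chen, V. Chernozhukov, I. Fernández-Val, S. Kostyshak and Y. Luo (2021). Shape-enforcing operators for generic point and interval estimators of functions. *J. Mach. Learn. Res.* 22. arXiv:1809.01038.
- V. Chernozhukov, I. Fernández-Val and A. Galichon (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96, 559–575.
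- H. Dette, M. Kroll and S. Volgushev (2026). Limiting properties of monotone rearrangements of estimators when the truth is flat. arXiv:2608.25811.
- L. Dümbgen, K. Rufibach and J. A. Wellner (2007). Marshall's lemma for convex density estimation. *IMS Lecture Notes Monogr. Ser.* 55, 101–107.
- B. Dyda (2004). A fractional order Hardy inequality. *Illinois J. Math.* 48, 575–588.
- B. van Es, G. Jongbloed and M. van Zuijlen (1998). Isotonic inverse estimators for nonparametric deconvolution. *Ann. Statist.* 26, 2395–2406.
- Y. K. Hu, K. A. Kopotun and X. M. Yu (1997). Constrained approximation in Sobolev spaces. *Canad. J. Math.* 49, 74–99.
- S. Karlin (1963). Representation theorems for positive functions. *J. Math. Mech.* 12, 599–617.
- A. S. Kechris (1995). *Classical Descriptive Set Theory.* Springer, New York.
- S. Kislyakov and N. Kruglyak (2013). *Extremal Problems in Interpolation Theory, Whitney–Besicovitch Coverings, and Singular Integrals.* Birkhäuser, Basel.
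- E. Mammen, J. S. Marron, B. A. Turlach and M. P. Wand (2001). A general projection framework for constrained smoothing. *Statist. Sci.* 16, 232–248.
- A. W. Marshall (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* (ed. M. L. Puri). Cambridge Univ. Press.
- G. Pisier (1992). Interpolation between $H^p$ spaces and non-commutative generalizations I. *Pacific J. Math.* 155, 341–368.

## 6 Appendix

The letters $c$ and $C$ denote positive constants which may change from line to line.

**Proof of Theorem 1.** Since $1/\kappa$ grows polynomially, Plancherel's theorem gives for each $v\in C_c^\infty(\mathbb R)$ a constant $C_v$ with

$$\Big|\int gv\Big|\le C_v\|Kg\|,\qquad g\in L_2(\mathbb R).\tag{6}$$

(a) Choose $\varphi\in\mathcal P$ with $\varphi\ge1$ on $[1/4,3/4]$. Then

$$T_Rf(3/4)-T_Rf(1/4)\le\int\varphi\,d(T_Rf)=-\int\varphi'\,T_Rf,$$

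and (6) yields the inequality. For $f_m(x)=\sin(2\pi mx)I_{[0,1]}(x)$ the left side equals $\sqrt2$, whereas $\|Kf_m\|\to0$ because $\kappa$ vanishes at infinity. So (4) fails at $\theta=0$.

(b) Let $\beta\ge1/2$. Point evaluation is unbounded on $H^{1/2}$, so there are $F_m\in C_c^\infty(0,1)$ with $F_m(1/2)=-1$ and $\|F_m\|_{H^{1/2}}\to0$. Then $f_m=F_m'$ satisfies $\|Kf_m\|\to0$. The greatest convex minorant $G_m$ of $F_m$ vanishes at 0 and 1, and $G_m(x)\le-2\min(x,1-x)$. For $v\in C_c^\infty(\mathbb R)$ with $v'=1$ on $[0,1]$ we get $\int v\,T_If_m=-\int_0^1G_m\ge1/2$. By (6), stability fails at $\theta=0$.

Now let $\beta<1/2$, put $s=1-\beta\in(1/2,1)$, and write

$$[u]_J^2=\int_J\int_J\frac{(u(x)-u(y))^2}{|x-y|^{1+2s}}\,dx\,dy.$$

As in Bourdaud and Meyer (1991), we apply Hardy's inequality between zeros. For a bounded interval $J$ and $\rho(x)=\operatorname{dist}(x,\partial J)$ it states that $\int_Ju^2\rho^{-2s}\le C[u]_J^2$ for $u\in H_0^1(J)$ (Dyda, 2004). By scaling, $C$ depends only on $s$.

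Let $U\ge0$ be the difference between $\int_0^xf$ and its greatest convex minorant on $[0,1]$, extended by zero. Then $f-T_If=U'$, so $\|K(f-T_If)\|\le C[U]_{\mathbb R}$. For $\theta\in\mathcal C_1$ put $E(x)=\int_0^x(f-\theta)$. The part of $f-\theta$ with frequencies $|\omega|\le1$ has a Lipschitz primitive, and the rest has a primitive in $H^s$. Estimating these separately gives $[E]_{(0,1)}\le C\|K(f-\theta)\|$.

On a component $J$ of $\{U>0\}$ the minorant is a chord of $\int_0^xf$. Hence $U=e-h$ on $J$, where $e$ is $E$ minus its chord and $h$ is the chord of $\int_0^x\theta$ minus that function. Thus $h$ is concave and $0\le h\le e$. The increment of $E$ over $J$ is at most $C|J|^{s-1/2}[E]_J$ in absolute value, so $[e]_J\le C[E]_J$.

Concavity gives $|h(x)-h(y)|\le|x-y|h(x)/\rho(x)$. We use this bound, or its symmetric version, when $|x-y|\le\max(\rho(x),\rho(y))$. Otherwise we use $(h(x)-h(y))^2\le h(x)^2+h(y)^2$. The result is

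$$[h]_J^2\le C\int_Jh^2\rho^{-2s}\le C\int_Je^2\rho^{-2s}\le C[E]_J^2.$$

If $x\in J$ and $y\notin J$, then $|x-y|\ge\rho(x)$. Since $0\le U\le e$ on $J$, it follows that

$$[U]_{\mathbb R}^2\le\sum_J\Big([U]_J^2+C\int_JU^2\rho^{-2s}\Big)\le C\sum_J[E]_J^2\le C[E]_{(0,1)}^2.$$

The triangle inequality now gives (4). □

From here on $k\ge1$ is arbitrary, $\gamma=\gamma_k$ and $q=r-2$. Theorems 2 and 3 are proved together, after three lemmas. The constants in the first two depend only on $k$.

**Lemma 1** *Let $\varphi\ge0$ be smooth on $[-3,3]$. Let $P$ be a polynomial of degree at most $r$ such that $P^{(r-1)}$ does not change sign on $[-3,3]$, and suppose that $|(\varphi-P)^{(q)}|\le e$ there. Then there is a polynomial $p$ of degree at most $r$ with*

$$0\le p\le\varphi\le p+Ce\quad\text{on }[-1,1].$$

**Proof.** If $e=0$, take $p=\varphi$. Otherwise normalize to $e=1$. After adding a polynomial of degree less than $q$ to $P$, we may assume that $\eta=\varphi-P$ is bounded by a constant in $C^q[-3,3]$. Put $j=q/2$. We claim that there is a constant $N_0$ with the following property: if $\|P\|_\infty>N_0$, then

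$$\varphi\ge2W^2\quad\text{on }[-1,1]\tag{7}$$

for some monic polynomial $W$ of degree $j$ with all its zeros in $[-2,2]$.

The claim implies the lemma. If $\|P\|_\infty\le N_0$, take $p=0$. Otherwise let $\tilde\eta$ be the Hermite interpolant of $\eta$, of degree less than $q$, at the zeros of $W^2$, with $\tilde\eta=0$ if $q=0$. The remainder formula gives $|\eta-\tilde\eta|\le W^2$. Hence $p=P+\tilde\eta-W^2$ satisfies $0\le\varphi-p\le2W^2$, and $p\ge0$ on $[-1,1]$ by (7).

To prove the claim, fix a smooth $\chi$ which equals 1 on $[-1,1]$, is positive on $(-2,2)$ and vanishes elsewhere. For $\epsilon\in(0,1]$ let $W$ minimize $\|\chi W/\sqrt{\varphi+\epsilon}\|_\infty$ among monic polynomials of degree $j$, and call the minimum $\lambda^{-1/2}$. By Chebyshev's alternation theorem, the maximal modulus is attained with alternating signs at $j+1$ points of $(-2,2)$. So all zeros of $W$ lie in $(-2,2)$, and

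$$Z=\varphi+\epsilon-\lambda\chi^2W^2$$

is nonnegative with $j+1$ distinct zeros in $(-2,2)$. Counted with multiplicity, $Z$ has at least $q+2$ zeros there. If $\lambda\ge2$ for all $\epsilon$, then (7) follows by letting $\epsilon\to0$ along a subsequence.

If the claim were false, we would therefore have a sequence of such functions $Z_\nu$ with $\lambda_\nu<2$ and $\|P_\nu\|_\infty\to\infty$. The differences $Z_\nu-P_\nu$ are bounded in $C^q$. Along a subsequence, $Z_\nu/\|P_\nu\|_\infty$ thus converges in $C^q[-3,3]$ to a polynomial $Q\ne0$ of degree at most $r$. On $[-3,3]$ we have $Q\ge0$, and $Q^{(r-1)}$ does not change sign.

The number of zeros of $Q$ in $[-2,2]$, counted with multiplicity, is even. It cannot be $r$, since $Q^{(r-1)}$ would then change sign at their mean. So it is at most $q$. In a fixed neighborhood of a zero of multiplicity $m\le q$, the derivative $Z_\nu^{(m)}$ does not vanish for large $\nu$, and by Rolle's theorem $Z_\nu$ has at most $m$ zeros there. On the rest of $[-2,2]$ it eventually has none. Hence $Z_\nu$ has at most $q$ zeros in $[-2,2]$, a contradiction. □

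For $\delta>0$ define the seminorm

$$|\varphi|_\delta=\|\mu(\delta D)\varphi\|,\qquad\mu(\omega)=\min(|\omega|^{r+1},|\omega|^{q+3/4}).$$

Note that $|\varphi|_\delta\le\delta^{r+1}\|\varphi^{(r+1)}\|$.

**Lemma 2** *For every nonnegative $\varphi\in C_c^\infty(\mathbb R)$ and every $\delta>0$ there is a smooth $s$ with $0\le s\le\varphi$ and*

$$\|\varphi-s\|+\delta^{r+1}\|s^{(r+1)}\|\le C\big(|\varphi|_\delta+\|\varphi\|^{\tau}|\varphi|_\delta^{1-\tau}\big),\qquad\tau=\frac1{2r+2}.$$

**Proof.** By scaling we may take $\delta=1$. Write $\varphi=u+\eta$, where $u$ is the part with frequencies $|\omega|\le1$. Put $y=u^{(r-1)}$ and $J_i=[i-3,i+3]$ for $i\in\mathbb Z$. Choose a polynomial $P_i$ of degree at most $r$ such that $P_i^{(r-1)}=y$ at both ends of $J_i$ and $P_i^{(q)}(i)=u^{(q)}(i)$. Then

$$e_i:=\sup_{J_i}|(\varphi-P_i)^{(q)}|\le C\|y''\|_{L_2(J_i)}+\sup_{J_i}|\eta^{(q)}|.$$

The embedding $H^{3/4}(J_i)\subset L_\infty(J_i)$ and the bounded overlap of the $J_i$ give

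$$\sum_ie_i^2\le C\big(\|y''\|^2+\|\eta^{(q)}\|_{H^{3/4}}^2\big)\le C|\varphi|_1^2.$$

If $y$ has no zero in $J_i$, apply Lemma 1 on $J_i$ to $P_i$ and set $E_i=e_i$. If $y(\xi_i)=0$ for some $\xi_i\in J_i$, apply it to $P_i-P_i^{(r)}(x-i)^r/r!$, which has degree less than $r$, and set $E_i=e_i+5|P_i^{(r)}|$. In both cases we obtain a polynomial $p_i$ of degree at most $r$ with $0\le p_i\le\varphi\le p_i+CE_i$ on $[i-1,i+1]$.

In the second case the mean value theorem gives $|P_i^{(r)}|\le|y'(\xi_i)|+C\|y''\|_{L_2(J_i)}$. The function $y'$ vanishes at infinity and somewhere between any two zeros of $y$. Summing over any set of distinct zeros $\xi$ of $y$, we therefore have

$$\sum_\xi y'(\xi)^2\le\int|(y'^2)'|\le2\|y'\|\,\|y''\|.$$

Each zero lies in at most seven of the $J_i$. Moreover $\|y''\|\le|\varphi|_1$, and $\|y'\|\le\|u\|^{1/(r+1)}\|y''\|^{r/(r+1)}$ by Hölder's inequality in the frequency domain. Hence

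$$\Big(\sum_iE_i^2\Big)^{1/2}\le C\big(|\varphi|_1+\|\varphi\|^\tau|\varphi|_1^{1-\tau}\big).$$

Take a nonnegative $\psi\in C_c^\infty(-1,1)$ with $\sum_i\psi(x-i)=1$, and set $s(x)=\sum_i\psi(x-i)p_i(x)$. Then $0\le s\le\varphi$. On $[i,i+1]$ we have

$$s=p_i+\psi(\cdot-i-1)(p_{i+1}-p_i),\qquad|p_{i+1}-p_i|\le C(E_i+E_{i+1}).$$

All norms on the polynomials of degree at most $r$ are equivalent, so $|\varphi-s|+|s^{(r+1)}|\le C(E_i+E_{i+1})$ on this interval. Squaring and summing completes the proof. □

**Lemma 3** *Let $0<\alpha<\gamma$. There are $b\ge2$ and $C_0$, depending only on $k$ and $\alpha$, such that every $\varphi\in\mathcal P$ has a representation $\varphi=\sum_{l\ge0}s_l$, convergent in $H^k$, with $s_l\in\mathcal P$ and*

$$S_l:=b^{kl}\big(\|s_l\|+b^{-(r+1)l}\|s_l^{(r+1)}\|\big)\le C_0\sum_{m\ge0}\Gamma(l-m)\|\Delta_m\varphi^{(k)}\|.$$

**Proof.** Put $\varphi_0=\varphi$. Given $\varphi_l$, obtain $s_l$ from Lemma 2 with $\delta=b^{-l}$ and put $\varphi_{l+1}=\varphi_l-s_l$. All these functions belong to $\mathcal P$. Let

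$$o_l=|\varphi|_{b^{-l}},\qquad X_l=\|\varphi_{l+1}\|+b^{-(r+1)l}\|s_l^{(r+1)}\|.$$

Then $\|\varphi_l\|\le X_{l-1}$ for $l\ge1$. Since $\varphi$ is supported in $(0,1)$, we have $|\Phi_\varphi|\le\|\varphi\|$. The frequencies $|\omega|\le1$ thus carry at most the fraction $1/\pi$ of $\|\varphi\|^2$, which gives $\|\varphi_0\|\le2o_0$. Also

$$|\varphi_l|_{b^{-l}}\le o_l+\sum_{j<l}b^{-(r+1)(l-j)}X_j.$$

The weighted inequality of arithmetic and geometric means gives $x^\tau y^{1-\tau}\le b^{-(r+1/2)}x+b^{1/2}y$. Lemma 2 therefore yields

$$X_l\le C_1\Big(b^{1/2}o_l+\sum_{j<l}b^{-(r+1/2)(l-j)}X_j\Big),$$

where $C_1$ does not depend on $b$. By the discrete Gronwall inequality, applied to $b^{(r+1/2)l}X_l$,

$$X_l\le C_1b^{1/2}\sum_{j\le l}\big((1+C_1)b^{-(r+1/2)}\big)^{l-j}o_j.$$

Now fix $b\ge2$ with $1+C_1\le b^{\gamma-\alpha}$. As $r+1/2=k+\gamma$ and $\|s_l\|\le\|\varphi_l\|$, we obtain

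$$S_l+b^{kl}X_l\le C\sum_{j\le l}b^{-\alpha(l-j)}b^{kj}o_j.\tag{8}$$

Because $o_j=O(b^{-(r+1)j})$, this shows that $\|\varphi_l\|\to0$ and $\sum_lS_l<\infty$. Since $\|s_l^{(k)}\|\le S_l$, the series $\sum_ls_l$ converges to $\varphi$ in $H^k$.

Finally, $r+1-k=\gamma+1/2$ and $q+3/4-k\le-1/4$, so $\mu(\omega)/|\omega|^k\le\min(|\omega|^{\gamma+1/2},|\omega|^{-1/4})$. Consequently

$$b^{kj}o_j\le C\sum_{m\geq0}\min\big(b^{-(\gamma+1/2)(j-m)},b^{(j-m)/4}\big)\|\Delta_m\varphi^{(k)}\|.$$

Insert this into (8) and sum the geometric series in $j$. The coefficient of $\|\Delta_m\varphi^{(k)}\|$ is at most $Cb^{(l-m)/4}$ if $l\le m$, and at most $Cb^{-\alpha(l-m)}$ if $l>m$. □

**Proof of Theorems 2 and 3, part (a).** We first bound the tolerances. Let $\kappa$ be any even function satisfying (2) and (3), which includes the case $\kappa\equiv1$. Put $\kappa_m=\kappa(b^m)$. Then $\kappa_m/\kappa_l\le B\max(1,b^{\beta(l-m)})$, and $\sum_{j\in\mathbb Z}\Gamma(j)\max(1,b^{\beta j})<\infty$ because $\beta<\alpha$. Young's convolution inequality gives

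$$\sum_m\kappa_m^2t_m(f)^2\le C\sum_l\kappa_l^2d_l(f)^2.$$

By (2), $\kappa_lL(b^{-l}\omega)\le B\kappa(\omega)|b^{-l}\omega|^k$ if $b^l\ge|\omega|$. By (3), it is at most $B\kappa(\omega)|b^{-l}\omega|^{\beta-\gamma-1/2}$ otherwise. Hence $\sum_l\kappa_l^2L(b^{-l}\omega)^2\le C\kappa(\omega)^2$, and so

$$\sum_m\kappa_m^2t_m(f)^2\le C\|\kappa(D)(f-\theta)\|^2\qquad\text{for all }\theta\in\mathcal C_k.\tag{9}$$

Next we show that the set (5) is not empty. Decompose $\varphi\in\mathcal P$ by Lemma 3. As $s_l\in\mathcal P$, the Cauchy–Schwarz inequality gives, for every $\theta\in\mathcal C_k$,

$$-\langle f,s_l\rangle_k\le\langle\theta-f,s_l\rangle_k\le\|L(b^{-l}D)(f-\theta)\|\,S_l.$$

We may take the infimum over $\theta$ separately for each $l$; this is why the pieces had to be nonnegative. Summation yields

$$-\langle f,\varphi\rangle_k\le\sum_ld_l(f)S_l\le\sum_mt_m(f)\|\Delta_m\varphi^{(k)}\|.\tag{10}$$

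The convex set $V=\{v:\|\Delta_mv\|\le t_m(f)\text{ for all }m\}$ is closed, and it is bounded by (9) with $\kappa\equiv1$. So it is weakly compact. If $f+V$ were disjoint from the closed convex cone $\mathcal C_k$, there would be a $w\in L_2$ with

$$\int w\theta\ge0\ \text{ for all }\theta\in\mathcal C_k,\qquad\int wf+\sup_{v\in V}\int wv<0.$$

By the bipolar theorem, $w$ is an $L_2$ limit of functions $(-1)^k\varphi^{(k)}$ with $\varphi\in\mathcal P$. Since $V$ is bounded, the strict inequality holds for one of these functions as well. For it the supremum equals $\sum_mt_m(f)\|\Delta_m\varphi^{(k)}\|$, which contradicts (10).

Thus $T=T_{k,\beta}$ is well defined. On the $m$th frequency band we have $\kappa\le C\kappa_m$, so (5) and (9) imply

$$\|\kappa(D)(Tf-f)\|\le C\|\kappa(D)(f-\theta)\|\qquad\text{for all }\theta\in\mathcal C_k.$$

Taking $\kappa\equiv1$ and $\kappa=|\Phi_\Psi|$ proves (4).

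It remains to check measurability. Each $t_m$ is Lipschitz continuous. If $f_\nu\to f$, the sequence $Tf_\nu$ is bounded and its weak limit points lie in $\mathcal F(f)$. So $f\mapsto\|Tf-f\|$ is lower semicontinuous, and the graph

$$\{(f,g):g\in\mathcal F(f),\ \|g-f\|\le\|Tf-f\|\}$$

of $T$ is a Borel set. A map between Polish spaces with a Borel graph is Borel measurable (Kechris, 1995, Theorem 14.12). □

**Proof of Theorems 2 and 3, part (b).** We use only the following consequence of stability. There is a constant $A'$ such that, for all $f\in L_2$ and all bounded $\theta_0,\theta_1\in\mathcal C_k$, some $g\in\mathcal C_k$ satisfies

$$\|g-f\|\le A'\|f-\theta_0\|,\qquad\|\kappa(D)(g-f)\|\le A'\|\kappa(D)(f-\theta_1)\|.\tag{11}$$

By (2), replacing $\kappa(\omega)$ by $\sup_{\omega'\ge|\omega|}\kappa(\omega')$ changes only the constants in (3) and (11). We may thus assume that $\kappa$ is nonincreasing on $[0,\infty)$. We also shift the interval $(0,1)$ to $(-1/2,1/2)$.

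Take a smooth $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1/8,1/8]$ and supported in $[-1/4,1/4]$. Put $H_i(x)=\chi(2^ix)x^r/r!$ for $i\geq0$. For $m\ge0$ let $R=2^m$ and $a_m(\omega)=\kappa(R)/\kappa(\min(|\omega|,R))\le1$.

*Step 1.* We show that there is a $c_0>0$ such that, for every $m$ and every convex combination $H$ of $H_0,\dots,H_m$,

$$R^\gamma\|a_m(D)H^{(k)}\|\ge c_0.\tag{12}$$

Let $\ell=\ell_0/R$ and $\epsilon=\epsilon_0/R$, where $\ell_0\le1/16$ and $\epsilon_0\le\ell_0/4$ will be chosen independently of $m$ and $H$. Put $H_*(x)=\chi(x/(16\epsilon))x^r/r!$ and $\varphi=H-H_*$. Since $r$ is even, $\varphi\in\mathcal P$. Furthermore $\varphi=0$ on $[\epsilon,2\epsilon]$ and $\varphi(x)=x^r/r!$ on $[\ell,2\ell]$.

Let $\zeta\in C_c^\infty(1,2)$ be a probability density and $\zeta_t=t^{-1}\zeta(\cdot/t)$. Choose a bounded $\theta_1\in\mathcal C_k$ whose $k$th derivative on $(-1/2,1/2)$ is $\|\zeta_\epsilon^{(r)}\|_\infty I_{[\epsilon,2\epsilon]}$. Then $\theta_0=\theta_1+\zeta_\epsilon^{(r-k)}$ is also bounded and lies in $\mathcal C_k$. Put $w=(\zeta_\epsilon-\zeta_\ell)^{(r-k)}$, let $v$ be the part of $w$ with frequencies $|\omega|\le R$, and define

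$$f=\theta_1+w-v.$$

We have $|\Phi_v(\omega)|\le2\ell_0|\omega|^{r-k}$ for $|\omega|\le R$, and $\|\zeta_t^{(r-k)}\|=Ct^{-\gamma}$. Also $f-\theta_0=-\zeta_\ell^{(r-k)}-v$, while $f-\theta_1$ has no frequencies below $R$. Hence

$$\|f-\theta_0\|\le C\ell_0^{-\gamma}R^\gamma,\qquad\|\kappa(D)(f-\theta_1)\|\le C\epsilon_0^{-\gamma}R^\gamma\kappa(R).\tag{13}$$

By construction $\langle\theta_1,\varphi\rangle_k=0$ and $\langle w,\varphi\rangle_k=\int(\zeta_\epsilon-\zeta_\ell)\varphi^{(r)}=-1$. The Fourier transforms of all $H_i^{(r)}$ and of $H_*^{(r)}$ have the same $L_1$ norm, so $|\langle v,\varphi\rangle_k|\le C\ell_0$. Fix $\ell_0$ so that this is at most $1/2$. The function $g\in\mathcal C_k$ from (11) then satisfies $\langle g-f,\varphi\rangle_k\ge1/2$.

Since $\|H_*^{(k)}\|=C\epsilon^\gamma$, (11) and (13) give $|\langle g-f,H_*\rangle_k|\le CA'(\epsilon_0/\ell_0)^\gamma$. Fix $\epsilon_0$ so that this is at most $1/4$. Then $\langle g-f,H\rangle_k\ge1/4$. On the other hand, splitting the frequencies at $R$ and using (11) and (13) once more,

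$$\langle g-f,H\rangle_k\le\Big(\frac{\|\kappa(D)(g-f)\|}{\kappa(R)}+\|g-f\|\Big)\|a_m(D)H^{(k)}\|\le CR^\gamma\|a_m(D)H^{(k)}\|.$$

This proves (12).

*Step 2.* We show that $\kappa$ decays at most polynomially. The Fourier transform of $H_i^{(k)}$ is $2^{-i(\gamma+1/2)}h(2^{-i}\omega)$ for a fixed Schwartz function $h$. For $m\geq 2N$ apply (12) to $H=H_{m-2N}$ and split the frequencies at $2^{m-N}$. This gives

$$c_0\le C2^{2N\gamma}\Big(\frac{\kappa(2^m)}{\kappa(2^{m-N})}+\|hI_{\{|\omega|>2^N\}}\|\Big).$$

For a large fixed $N$ the second term contributes at most $c_0/2$. As $\kappa$ is positive and nonincreasing, it follows that $\kappa(2^m)\ge c\kappa(2^{m-1})$ for all $m\ge1$. Hence there is an $M$ with

$$\kappa(2^i)\le C(1+2^{-i}|\omega|)^M\kappa(\omega),\qquad i\ge0,\ \omega\in\mathbb R.\tag{14}$$

*Step 3.* Put $u_i=2^{i\gamma}\kappa(2^i)$ and $e_i(\omega)=2^{-i/2}(1+2^{-i}|\omega|)^{-2}$. By (14) and the rapid decay of $h$, the Fourier transform of $R^\gamma a_m(D)H_i^{(k)}$ is bounded in modulus by $C(u_m/u_i)e_i$. Since $\int e_ie_j\le2\cdot2^{-|i-j|/2}$, inequality (12) for $H=\sum_{i\le m}\lambda_iH_i$ implies

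$$c_0^2\le Cu_m^2\sum_{i\le m}\lambda_i^2/u_i^2.$$

Choose $\lambda_i=u_i^2/U_m$, where $U_m=\sum_{i\le m}u_i^2$. We obtain $U_m\le C_2u_m^2$ for all $m$, and we may take $C_2\ge2$. Therefore $U_{m-1}\le(1-1/C_2)U_m$, and

$$u_i^2\le U_i\le C_2(1-1/C_2)^{m-i}u_m^2,\qquad i\le m.$$

Equivalently, $\kappa(2^i)\le C2^{\beta(m-i)}\kappa(2^m)$ with $\beta=\gamma+\frac12\log_2(1-1/C_2)\in[0,\gamma)$. Since $\kappa$ is positive and nonincreasing, this implies (3). □

**Proof of Corollary 1.** If (i) holds, take $\tilde\theta=T_{k,\beta}\hat\theta$.

Conversely, assume (ii). Let $f\in L_2$ and bounded $\theta_0,\theta_1\in\mathcal C_k$ be given. Choose $t>0$ so small that the distributions of the data under $t\theta_0$ and $t\theta_1$ have total variation distance at most $1/4$. Apply (ii) to the constant estimator $\hat\theta=tf$. By Markov's inequality, the events

$$\{\|\tilde\theta-t\theta_0\|\le2At\|f-\theta_0\|\}\quad\text{and}\quad\{\|K(\tilde\theta-t\theta_1)\|\le2At\|K(f-\theta_1)\|\}$$

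have probability at least $3/4$ under $t\theta_0$ and $t\theta_1$, respectively. Their intersection thus has probability at least $1/4$ under $t\theta_0$. For data in this intersection, $g=\tilde\theta/t$ satisfies (11) with $A'=2A+1$. The preceding proof now yields (i). □
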